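# The Length of Uniform Interpolants in Basic Tense Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor in the exponent, how long interpolants in the basic tense logic $\mathbf{Kt}$ have to be. Length means the number of symbols, without sharing of subformulas. For inputs of length at most $n$ and modal depth at most $d$, where $d$ lies between a fixed constant and $n$, shortest uniform interpolants and shortest Craig interpolants both have worst-case length $2^{\Theta(nd)}$. In terms of $n$ alone the answer is $2^{\Theta(n^2)}$, whereas $2^{O(n)}$ suffices for formulas without the past modality. In $\mathbf{Kt}$, the lower bound $2^{\Omega(n^2)}$ already holds for formulas in a single variable. The bound $2^{\Theta(nd)}$ extends to the serial, reflexive and symmetric extensions of $\mathbf{Kt}$, and hence to the modal logics $\mathbf{KB}$ and $\mathbf{KTB}$.

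## 1 Introduction

Prior's basic tense logic $\mathbf{Kt}$ has a future modality $\Box$ and a past modality $\blacksquare$, interpreted by a relation and its converse. A *uniform interpolant* $\exists p.\varphi$ is a strongest consequence of $\varphi$ that does not mention $p$. For the modal logic $\mathbf K$, such formulas exist by the work of Ghilardi [11] and Visser [19], and Bílková [3] computes them in a sequent calculus. For $\mathbf{Kt}$, Craig interpolation has several proofs (see, e.g., [15]), but uniform interpolation was obtained only recently, by Sano [18]. His interpolant is the conjunction of all consequences of $\varphi$ in the remaining variables up to the modal depth of $\varphi$. The length estimate that this gives directly is a tower of exponentials. Sano asks whether a normal form or a sequent calculus could be used instead. We determine how much any such method can gain.

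For $\mathbf K$, uniform interpolants of singly exponential length are due to ten Cate, Conradie, Marx and Venema [5]. An exponential lower bound of Wolter appears in [2, Section 9], and ten Cate, Kuijer and Wolter [7] extend it to a large class of non-tabular logics. These lower bounds count distinct subformulas. Larger lower bounds are known in the presence of a global background theory [6, 14] or of nominals [13]. To our knowledge, no lower bound beyond $2^{O(n)}$ was known for implications of $\mathbf{Kt}$, $\mathbf{KB}$ or $\mathbf{KTB}$.

We show that the past modality makes the exponent quadratic. A formula of length $n$ and modal depth $d\geqslant1$ has uniform interpolants of length $2^{O(nd)}$. Once $d$ exceeds a constant, this is optimal even for Craig interpolants (Theorem 6.2). Moreover, there are formulas $\varphi_n(p)$ of length $O(n)$ in one variable such that every formula equivalent in $\mathbf{Kt}$ to $\exists p.\varphi_n$ contains at least $(3/2)^{n(n-1)}$ modal operators (Theorem 6.4).

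Counting distinct subformulas cannot prove this, because our upper bound uses only $2^{O(n)}$ of them. We must show that subformulas have to be repeated. Exponential bounds of this kind are known in modal logic [9, 10], and we follow [1, 17] in counting occurrences of modal operators. Here, however, we need an exponential number of repetitions at every level of nesting, in a language that can walk back along an edge. We obtain them from a layered graph built on a tournament whose acyclic subsets are small. Moving back and forth in this graph can only extend an acyclic set, so many disjoint subformulas are needed to cover the tournament.

Section 2 fixes notation, and Section 3 proves the upper bound. Section 4 constructs the graph and shows that its top states are hard to separate. Section 5 describes two of these states by short, incompatible formulas with auxiliary variables. Section 6 derives the lower bounds, and Section 7 lists some questions.

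## 2 Preliminaries

Formulas are built from propositional variables by $\bot,\to,\Box,\blacksquare$. The symbols $\top,\neg,\land,\lor,\Diamond,\blacklozenge$ are the usual abbreviations. A *future formula* is one without $\blacksquare$. We write $\mathsf P(\varphi)$ for the set of variables of $\varphi$, $\mathsf{Sub}(\varphi)$ for its set of subformulas, and $\mathtt d(\varphi)$ for its modal depth. The *length* $|\varphi|$ is the number of nodes of its syntax tree, and $\mu(\varphi)\leqslant|\varphi|$ is the number of occurrences of $\Box$ and $\blacksquare$. We abbreviate $\Box(\gamma\to\alpha)$ by $[\gamma]\alpha$ and $\Diamond(\gamma\land\alpha)$ by $\langle\gamma\rangle\alpha$.

In a model $(W,R,V)$, the operator $\Box$ ranges over $R$-successors and $\blacksquare$ over $R$-predecessors. For a set $\mathsf P$ of variables, a map $f$ between models is a *$\mathsf P$-bounded morphism* if, for every state $w$:

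- $w$ and $f(w)$ agree on $\mathsf P$;
- $f$ maps the successors of $w$ onto the successors of $f(w)$;
- $f$ maps the predecessors of $w$ onto the predecessors of $f(w)$.

In this case $w$ and $f(w)$ satisfy the same formulas over $\mathsf P$.

We write $\mathbf{Kt}\oplus\Delta$ for the least normal tense logic containing $\Delta$, and use the following axioms:
$$\mathtt T:\ \Box p\to p,\qquad \mathtt B:\ p\to\Box\Diamond p,\qquad \mathtt D_\Box:\ \Diamond\top,\qquad \mathtt D_\blacksquare:\ \blacklozenge\top,$$
$$\mathtt{LM}:\ \Box\bot\lor\Diamond\Box\bot,\qquad \mathtt{FM}:\ \blacksquare\bot\lor\blacklozenge\blacksquare\bot .$$

**Fact 2.1** (see [4, Chapter 4]). The logics $\mathbf{Kt}$, $\mathbf{Kt}\oplus\mathtt T$, $\mathbf{Kt}\oplus\mathtt B$ and $\mathbf{Kt}\oplus\{\mathtt T,\mathtt B\}$ are sound and complete for all frames, the reflexive frames, the symmetric frames and the reflexive symmetric frames, respectively.

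In the last two logics $\Box$ and $\blacksquare$ coincide, so they are notational variants of $\mathbf{KB}$ and $\mathbf{KTB}$.

**Definition 2.2.** A logic is *standard* if it is consistent and has the form $\mathbf{Kt}\oplus\Delta$, where $\Delta\subseteq\{\mathtt T,\mathtt B,\mathtt D_\Box,\mathtt D_\blacksquare\}$ or $\Delta\subseteq\{\mathtt{LM},\mathtt{FM},\mathtt D_\Box,\mathtt D_\blacksquare\}$.

This covers every individually named logic for which [18] proves uniform interpolation.

**Definition 2.3.** A *Craig interpolant* for $\varphi\to\psi\in\Lambda$ is a formula $\theta$ over $\mathsf P(\varphi)\cap\mathsf P(\psi)$ such that $\varphi\to\theta$ and $\theta\to\psi$ belong to $\Lambda$. For a set $\mathsf E$ of variables, a *uniform interpolant* for $(\varphi,\mathsf E)$ in $\Lambda$ is a formula $\theta$ such that:

- (variable) $\mathsf P(\theta)\subseteq\mathsf P(\varphi)\setminus\mathsf E$;
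- (derivability) $\varphi\to\theta\in\Lambda$;
- (uniformity) $\theta\to\psi\in\Lambda$ whenever $\varphi\to\psi\in\Lambda$ and $\mathsf P(\psi)\cap\mathsf E=\varnothing$.

Let $\mathsf{UI}_\Lambda(n,d)$ be the largest length of a shortest uniform interpolant, over all $(\varphi,\mathsf E)$ with $|\varphi|\leqslant n$ and $\mathtt d(\varphi)\leqslant d$. Define $\mathsf{CI}_\Lambda(n,d)$ likewise for Craig interpolants, with these bounds on both $\varphi$ and $\psi$. Taking $\mathsf E=\mathsf P(\varphi)\setminus\mathsf P(\psi)$ shows that $\mathsf{CI}_\Lambda\leqslant\mathsf{UI}_\Lambda$.

## 3 An Upper Bound via Types

This section gives explicit uniform interpolants. The proof adapts the intermediate model of [18, Section 5], with types in place of the states of one factor. Building interpolants from types is a familiar technique (cf. [2, Section 7]).

**Theorem 3.1.** Let $s=|\mathsf{Sub}(\varphi)|$ and $d=\mathtt d(\varphi)$, and let $\mathsf E$ be a set of variables.

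1. In every standard logic, $(\varphi,\mathsf E)$ has a uniform interpolant of length $2^{O(s(d+1))}$, with $2^{O(s)}$ distinct subformulas and modal depth at most $d$.
2. If $\varphi$ is a future formula, then $(\varphi,\mathsf E)$ has a uniform interpolant in $\mathbf{Kt}$ that is a future formula of length $2^{O(|\varphi|)}$.

*Proof.* We first prove item 1 for $\mathbf{Kt}$. For $-1\leqslant k\leqslant d$, let $\Sigma_k$ consist of the subformulas of $\varphi$ of depth at most $k$. A *type of rank $k$* is a set $t\subseteq\Sigma_k$, tagged with $k=\mathrm{rk}(t)$, such that $\bot\notin t$ and, for $\alpha\to\beta\in\Sigma_k$, we have $\alpha\to\beta\in t$ iff $\alpha\notin t$ or $\beta\in t$. Let $t_*$ be the unique (empty) type of rank $-1$. Write $t\rightsquigarrow u$ if both of the following hold:

- $\Box\alpha\in t$ and $\alpha\in\Sigma_{\mathrm{rk}(u)}$ imply $\alpha\in u$;
- $\blacksquare\alpha\in u$ and $\alpha\in\Sigma_{\mathrm{rk}(t)}$ imply $\alpha\in t$.

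Note that $t\rightsquigarrow t_*\rightsquigarrow t$ for all $t$.

Let $\lambda_t$ be the conjunction, over the variables $q\in\Sigma_{\mathrm{rk}(t)}\setminus\mathsf E$, of $q$ if $q\in t$ and $\neg q$ otherwise. For $\mathrm{rk}(t)\leqslant0$ put $\theta_t:=\lambda_t$. For $\mathrm{rk}(t)=k\geqslant1$, with $u$ ranging over the types of rank $k-1$, put
$$\theta_t:=\lambda_t\land\Box\bigvee_{t\rightsquigarrow u}\theta_u\land\bigwedge_{\Box\alpha\in\Sigma_k\setminus t}\Diamond\bigvee_{t\rightsquigarrow u,\ \alpha\notin u}\theta_u\ \land\ \blacksquare\bigvee_{u\rightsquigarrow t}\theta_u\land\bigwedge_{\blacksquare\alpha\in\Sigma_k\setminus t}\blacklozenge\bigvee_{u\rightsquigarrow t,\ \alpha\notin u}\theta_u .$$
Let $\theta$ be the disjunction of the $\theta_t$ with $\mathrm{rk}(t)=d$ and $\varphi\in t$. Each rank has at most $2^s$ types. So each rank multiplies the length by $2^{O(s)}$ and contributes $2^{O(s)}$ new subformulas. This gives the stated bounds.

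Condition (variable) is clear. By induction on $k$, every state satisfies $\theta_t$ for the type $t$ consisting of the members of $\Sigma_k$ true there. This gives (derivability).

For (uniformity), let $M,w\models\theta_{t_0}$, where $\mathrm{rk}(t_0)=d$ and $\varphi\in t_0$. Define a model $N$ on the pairs $(t,v)$ with $M,v\models\theta_t$. Its relation is
$$(t,v)\,S\,(u,v')\quad\text{iff}\quad vRv',\quad t\rightsquigarrow u\quad\text{and}\quad|\mathrm{rk}(t)-\mathrm{rk}(u)|\leqslant1 .$$
A variable in $\mathsf E$ holds at $(t,v)$ iff it belongs to $t$. Any other variable holds at $(t,v)$ iff it holds at $v$.

The projection $(t,v)\mapsto v$ is a bounded morphism for the variables outside $\mathsf E$. Indeed, a successor or predecessor $v'$ of $v$ lifts by the $\Box$- or $\blacksquare$-conjunct of $\theta_t$ if $\mathrm{rk}(t)\geqslant1$, and lifts to $(t_*,v')$ otherwise.

**Claim.** For $\alpha\in\Sigma_{\mathrm{rk}(t)}$, we have $N,(t,v)\models\alpha$ iff $\alpha\in t$.

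*(Proof of Claim)* We use induction on $\alpha$. The atomic and Boolean cases are immediate. Let $\alpha=\Box\beta$. Then $\beta\in\Sigma_{\mathrm{rk}(u)}$ for every successor $(u,v')$ of $(t,v)$. If $\Box\beta\in t$, each such $u$ contains $\beta$. If $\Box\beta\notin t$, a $\Diamond$-conjunct of $\theta_t$ supplies a successor with $\beta\notin u$. The case of $\blacksquare\beta$ is symmetric. ⊣

Thus $N,(t_0,w)\models\varphi$. If $\varphi\to\psi\in\mathbf{Kt}$ and $\psi$ has no variable in $\mathsf E$, then $\psi$ holds at $(t_0,w)$, and hence at $w$. Therefore $\theta\to\psi\in\mathbf{Kt}$.

Next let $\Lambda=\mathbf{Kt}\oplus\Delta$ with $\Delta\subseteq\{\mathtt T,\mathtt B\}$. We argue as in [18, Section 6]. Let $\tau$ commute with $\bot$ and $\to$ and fix the variables. Let $\tau(\Box\alpha)$ be $\Box\tau\alpha$, conjoined with $\tau\alpha$ if $\mathtt T\in\Delta$ and with $\blacksquare\tau\alpha$ if $\mathtt B\in\Delta$. Treat $\blacksquare$ symmetrically. Evaluating $\tau\alpha$ in a model amounts to evaluating $\alpha$ in the corresponding closure of that model. By Fact 2.1, $\alpha\in\Lambda$ iff $\tau\alpha\in\mathbf{Kt}$, and $\alpha\leftrightarrow\tau\alpha\in\Lambda$. Hence a uniform interpolant for $(\tau\varphi,\mathsf E)$ in $\mathbf{Kt}$ is one for $(\varphi,\mathsf E)$ in $\Lambda$. The formula $\tau\varphi$ has depth $d$ and $O(s)$ distinct subformulas, so the bounds persist.

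Adding variable-free axioms to $\Lambda$ leaves uniform interpolants unchanged. Indeed, if $\varphi\to\psi$ belongs to the extension, then $\varphi\to(\gamma\to\psi)\in\Lambda$ for some variable-free theorem $\gamma$ of the extension. This finishes item 1.

For item 2, let $\Sigma_k$ instead consist of the subformulas having an occurrence under exactly $d-k$ boxes. Delete the past conjuncts from $\theta_t$. In the definition of $S$, replace the rank condition by "$t=t_*$ or $\mathrm{rk}(u)=\mathrm{rk}(t)-1$". Every predecessor $v'$ now lifts to $(t_*,v')$, and the rest of the proof is unchanged. Rank $k$ multiplies the length by $2^{O(|\Sigma_k|+|\Sigma_{k-1}|)}$, and $\sum_k|\Sigma_k|\leqslant|\varphi|$. ∎

## 4 States That Are Hard to Separate

This section constructs a graph in which only very long formulas distinguish the top states.

For distinct natural numbers $s,t$, consider the most significant ternary digit at which they differ, padding with leading zeros. Write $s\prec t$ if the digit of $t$ is the digit of $s$ plus $1$ modulo $3$. Exactly one of $s\prec t$ and $t\prec s$ holds, but $\prec$ is not transitive. Write $s\preceq t$ if $s\prec t$ or $s=t$. The set $\{3\rho,3\rho+1,3\rho+2\}$ is called *row $\rho$*. Numbers in distinct rows compare as the indices of their rows do.

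For a finite set $B$ of numbers, let $\chi(B)$ be the least number of sets without a $\prec$-cycle that cover $B$. This is the dichromatic number of Neumann-Lara [16]. It is monotone and subadditive. An acyclic subset of $\{0,\dots,3^m-1\}$ uses at most two leading digits, so by induction it has at most $2^m$ elements. Hence
$$\chi(\{0,\dots,3^m-1\})\geqslant(3/2)^m. \tag{1}$$
Adding a point that precedes all the others creates no cycle. Hence
$$\chi(\{\rho\}\cup\{\rho'\in B\mid\rho\prec\rho'\})\leqslant\max(1,\chi(B)). \tag{2}$$

Define two relations, with congruences taken modulo $3$:
$$\mathrm{Hit}(t,s)\ \text{ iff }\ s\equiv1\text{ or }s=3t;\qquad \mathrm{Bd}(t,s)\ \text{ iff }\ s\equiv2\text{ or }s=3\rho\text{ for some }\rho\preceq t .$$
Then
$$\mathrm{Hit}(t',s)\text{ and }\mathrm{Bd}(t,s)\text{ imply }t'\preceq t. \tag{3}$$

**Definition 4.1.** Let $2\leqslant h<\ell$. The reflexive symmetric frame $G=G(h,\ell)$ consists of disjoint *layers* $A_0,X_0,A_1,\dots,X_{h-1},A_h$, listed from bottom to top.

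The layer $A_k$ is a copy of $\{0,\dots,3^{\ell-k}-1\}$. For $k<h$, the numbers in $A_{k+1}$ thus index the rows of $A_k$. The layer $X_k$ consists of the following subsets of $A_k$:

- the sets $x_t:=\{s\in A_k\mid\mathrm{Bd}(t,s)\}$, for $t\in A_{k+1}$;
- the *decoys*, that is, the sets containing all $s\equiv2$ in $A_k$ and at least one $s\equiv1$.

The edges are as follows:

- any two states of the same layer are adjacent;
- $x\in X_k$ is adjacent to $s\in A_k$ iff $s\in x$;
- $x\in X_k$ is adjacent to $t\in A_{k+1}$ iff $\mathrm{Hit}(t,s)$ for some $s\in x$.

So a decoy in $X_k$ is adjacent to all of $A_{k+1}$, while $x_t$ is adjacent to $t'\in A_{k+1}$ iff $t'\preceq t$. Every member of $X_k$ meets every row of $A_k$. Every state has a neighbour in each layer next to its own.

**Definition 4.2.** A model is a *host* if its frame contains $G$ as an induced subframe and the following holds for each layer other than $A_0$. All states of the layer satisfy the same variables, have the same successors outside $G$, and have the same predecessors outside $G$.

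**Lemma 4.3.** If $\alpha$ distinguishes two states of $A_h$ in a host, then $\mu(\alpha)\geqslant(3/2)^{(h-1)(\ell-h)}$.

*Proof.* Put $c_1:=1$ and $c_{k+1}:=(3/2)^{\ell-k-1}c_k$. Then $c_h\geqslant(3/2)^{(h-1)(\ell-h)}$, so it suffices to prove the following for $1\leqslant k\leqslant h$:

$(*_k)$ If $\mu(\alpha)<c_k$, then the truth value of $\alpha$ is constant on each layer from $A_k$ upwards.

Statement $(*_1)$ holds by Definition 4.2. Assume $(*_k)$, where $1\leqslant k<h$.

A set $Z$ of states *splits* a row of $A_k$ if it contains some but not all of that row. Let $\mathrm{sp}(Z)$ be the set of indices of the rows of $A_k$ that $Z$ splits. For a real $b\geqslant0$, call $Z$ *$b$-tame* if:

- **(a)** each layer from $A_{k+1}$ upwards is contained in $Z$ or disjoint from $Z$;
- **(b)** there is a set $B$ of row indices with $\chi(B)\leqslant b$ such that membership of $x\in X_k$ in $Z$ depends only on the part of $x$ lying in the rows indexed by $B$;
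- **(c)** $\chi(\mathrm{sp}(Z))\leqslant b$.

Tameness is preserved under complement. By (a), the next claim implies $(*_{k+1})$.

**Claim.** If $\mu(\alpha)<c_{k+1}$, then the truth set of $\alpha$ is $(\mu(\alpha)/c_k)$-tame.

*(Proof of Claim)* We use induction on $\alpha$. If $\mu(\alpha)<c_k$, the truth set is $0$-tame by $(*_k)$. This covers variables and $\bot$. A Boolean combination of a $b_1$-tame set and a $b_2$-tame set is $(b_1+b_2)$-tame, by subadditivity of $\chi$. This covers $\to$.

It remains to treat $\alpha=\Box\beta$ and $\alpha=\blacksquare\beta$ with $b:=\mu(\alpha)/c_k\geqslant1$. Let $Y$ and $Z$ be the sets where $\beta$ and $\alpha$ fail, respectively. By the induction hypothesis $Y$ is $b$-tame. Let $B$ witness (b) for $Y$. We show that $Z$ is $b$-tame.

A state of $G$ lies in $Z$ iff it has a witness in $Y$, namely a neighbour in $G$ or a successor (for $\blacksquare$, a predecessor) outside $G$. In a layer other than $A_0$, a witness in the same layer or outside $G$ puts the whole layer into $Z$. The condition on that layer is then trivial. So we need only consider witnesses in the adjoining layers.

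Since $\chi(B)\leqslant b<(3/2)^{\ell-k-1}$, inequality (1) shows that some row of $A_k$ has its index outside $B$. If $x\in Y\cap X_k$, then adding all such rows to $x$ yields a decoy, which lies in $Y$ by (b). Thus:

$(\dagger)$ If $Y$ meets $X_k$, then $Y\cap X_k$ contains a decoy that includes every row with index outside $B$.

*Condition (a).* For layers above $A_{k+1}$, this follows from (a) for $Y$. For $A_{k+1}$ we must also consider witnesses in $X_k$. By $(\dagger)$, either no state or every state of $A_{k+1}$ has one.

*Condition (b).* Witnesses in $A_{k+1}$ exist for all members of $X_k$ or for none. If $Y$ contains a whole row of $A_k$, then every member of $X_k$ has a witness. Otherwise $Y\cap A_k$ lies within the rows indexed by $\mathrm{sp}(Y)$. In each case $\mathrm{sp}(Y)$ witnesses (b) for $Z$.

*Condition (c).* Let $U\subseteq A_k$ be the union of the members of $Y\cap X_k$. Let $D$ be the set of states of $A_k$ with no neighbour in $Y\cap X_{k-1}$. Then $A_k\setminus Z=D\setminus U$, and $\mathrm{sp}(U)\subseteq B$ by $(\dagger)$. If $D$ splits no row, then $\mathrm{sp}(Z)\subseteq B$ and we are done.

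Suppose that $D$ splits row $\rho$. Then $D\neq\varnothing$, so $Y\cap X_{k-1}$ contains no decoy. Hence $Y\cap X_{k-1}=\{x_t\mid t\in T\}$ for some $T\subseteq A_k$, and
$$D=\{s\in A_k\mid t\prec s\text{ for all }t\in T\}.$$
A number outside row $\rho$ compares in the same way with all three members of that row. So some $t\in T$ lies in row $\rho$. Consequently, every other row $\rho'$ that meets $D$ satisfies $\rho\prec\rho'$. If $D$ also split such a row, the same argument would give $\rho'\prec\rho$, which is impossible. Therefore
$$\mathrm{sp}(Z)\subseteq\{\rho\}\cup\{\rho'\in B\mid\rho\prec\rho'\}.$$
By (2), $\chi(\mathrm{sp}(Z))\leqslant\max(1,b)=b$. ⊣

This completes the induction on $k$. ∎

The Boolean step works for any connective. So the lemma remains true if $\leftrightarrow$, or any other Boolean connectives, are taken as primitive.

## 5 Hard Pairs

This section describes the states $0,1\in A_h$ by short formulas. Variables will be *public* or *private*, and each private variable has a primed copy, which is also private.

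**Definition 5.1.** Let $\varphi_0,\varphi_1$ be future formulas, where the private variables of $\varphi_0$ are unprimed and those of $\varphi_1$ are primed. They form a *hard pair* for $(h,\ell)$ if:

- **(H1)** $\varphi_0\land\varphi_1$ is not satisfiable in a symmetric model.
- **(H2)** There are a host $M$ and models $N_0,N_1$, all reflexive and symmetric, with the following property. For $\varepsilon\in\{0,1\}$, some surjective bounded morphism $f_\varepsilon:N_\varepsilon\to M$ for the public variables sends a state satisfying $\varphi_\varepsilon$ to $\varepsilon\in A_h$.

We give two constructions, one of small modal depth and one with boundedly many variables. They differ only in how numbers are stored, so we begin with their common part.

For $i\in\{0,1\}$ write $\bar\imath:=1-i$. We use public variables $a_0,a_1,b_0,b_1,\mathit{leaf}$. In our hosts, $A_k$ satisfies $a_{k\bmod2}$, $X_k$ satisfies $b_{(k+1)\bmod2}$, and $A_0$ satisfies $\mathit{leaf}$. These variables hold nowhere else. The private variables include $\mathit{on}_0,\mathit{on}_1,\mathit{hit},\mathit{bd}$. Put
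$$\mathsf{Game}:=(\mathit{on}_1\to\neg\mathit{leaf})\land\bigwedge_{i}\Big(\mathit{on}_i\land\neg\mathit{leaf}\to[b_i][a_{\bar\imath}]\mathit{on}_{\bar\imath}\land[b_i]\langle a_{\bar\imath}\rangle\mathit{hit}\land\langle b_i\rangle[a_{\bar\imath}]\mathit{bd}\Big).$$
Let $\mathsf{End}_0:=\mathit{leaf}$ and, for $k\geqslant1$ and $i=k\bmod2$, let $\mathsf{End}_k:=[b_i][a_{\bar\imath}]\mathsf{End}_{k-1}$. Each construction supplies formulas $\mathsf{Reg}$ and $\mathsf{Root}_\varepsilon$ and a number $L\geqslant2h$. With $\mathsf{Loc}:=\mathsf{Game}\land\mathsf{Reg}$, define
$$\varphi_\varepsilon:=\mathit{on}_{h\bmod2}\land\mathsf{End}_h\land\mathsf{Root}_\varepsilon\land\mathsf{Loc}\land\Box^L\mathsf{Loc}\land\Box^{L+1}\mathsf{Loc},$$
priming all private variables when $\varepsilon=1$.

Suppose that a state $w$ of a symmetric model satisfies $\varphi_0\land\varphi_1$. A nonempty walk can be lengthened by going back and forth along an edge. Hence both copies of $\mathsf{Loc}$ hold at all states within distance $L$ of $w$.

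An *$i$-step* from $v$ to $u$ is a walk $v,x,u$ with $x\models b_i$ and $u\models a_{\bar\imath}$. We say that $w$ is at *stage $h$*. If $v\not\models\mathit{leaf}$ is at stage $k\geqslant1$ and there is a $(k\bmod2)$-step from $v$ to $u$, then $u$ is at *stage $k-1$*. A state at stage $k$ lies within distance $2h$ of $w$ and satisfies $\mathsf{End}_k$ and both copies of $\mathit{on}_{k\bmod2}$.

Each construction also defines, for each copy of the private variables, the *$i$-readings* of a state. These are pairs of numbers below $3^\ell$. We call the first component the *input* and the second the *value*. We require the following for both copies, whenever $v$ is at stage $k$ and $i=k\bmod2$.

- **(R1)** If $v\models\mathit{hit}$, then $v$ has an $i$-reading in $\mathrm{Hit}$. If $v\models\mathit{bd}$, then $v$ has an $i$-reading in $\mathrm{Bd}$.
- **(R2)** If $v\not\models\mathit{leaf}$ and there is an $i$-step from $v$ to $u$, then the value of any $i$-reading of $v$ equals the input of any $\bar\imath$-reading of $u$ in the same copy.
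- **(R3)** If $v\models\mathit{leaf}$, then all $0$-readings of $v$, primed or not, have the same value.
- **(R4)** In the copy used by $\varphi_\varepsilon$, the state $w$ has an $(h\bmod2)$-reading of value $\varepsilon$.

**Lemma 5.2.** If (R1)–(R4) hold in every pointed symmetric model of $\varphi_0\land\varphi_1$, then (H1) holds.

*Proof.* Take such a model. Let $v$ be at stage $k$, let $i=k\bmod2$, and let $t$ and $t'$ be the values of an unprimed and a primed $i$-reading of $v$. We show $t=t'$ by induction on $k$. For $v=w$ this contradicts (R4).

If $v\models\mathit{leaf}$, then $i=0$ by $\mathsf{Game}$, and (R3) applies. Otherwise $k\geqslant1$. The unprimed $\mathsf{Game}$ gives a $b_i$-neighbour $x$ of $v$ all of whose $a_{\bar\imath}$-neighbours satisfy $\mathit{bd}$. The primed $\mathsf{Game}$ gives an $a_{\bar\imath}$-neighbour $u$ of $x$ satisfying $\mathit{hit}'$. By (R1) and (R2), $u$ has an unprimed $\bar\imath$-reading $(t,s)\in\mathrm{Bd}$ and a primed $\bar\imath$-reading $(t',s')\in\mathrm{Hit}$. The induction hypothesis gives $s=s'$, so $t'\preceq t$ by (3). Exchanging the two copies gives $t\preceq t'$. Hence $t=t'$. ∎

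For (H2), let $M$ be a reflexive symmetric host with the valuation described above. A *node* is a path in $G$ that starts at $\varepsilon\in A_h$ and descends one layer at each step. Let $N_\varepsilon$ be the disjoint union of $M$ and the set of nodes. Let $f_\varepsilon$ fix $M$ and send each node to its last state. Keep the edges of $M$, and join each node $\sigma$ by symmetric edges to:

- itself;
- its *children*, that is, its one-step extensions;
- every neighbour of $f_\varepsilon(\sigma)$ in $M$ that is not in the layer immediately below $f_\varepsilon(\sigma)$.

Pull the public variables back along $f_\varepsilon$. Then $f_\varepsilon$ is a surjective bounded morphism for them.

A node $\sigma$ ending in $A_k$ is a *number node of parity $i=k\bmod2$*. Let $s(\sigma)$ be its last number and $t(\sigma)$ the preceding number on the path, with $t(\sigma):=0$ at the root. Make $\mathit{on}_i$ true at $\sigma$. Make $\mathit{hit}$ true at $\sigma$ iff $\mathrm{Hit}(t(\sigma),s(\sigma))$, and $\mathit{bd}$ true at $\sigma$ iff $\mathrm{Bd}(t(\sigma),s(\sigma))$. Private variables are false wherever we do not say otherwise.

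The $b_i$-neighbours of such a node $\sigma$ are exactly its children, and the $a_{\bar\imath}$-neighbours of a child are exactly the children of that child. If $k\geqslant1$, then $[b_i]\langle a_{\bar\imath}\rangle\mathit{hit}$ holds at $\sigma$ by the definition of the edges of $G$. The child ending in $x_{s(\sigma)}$ witnesses $\langle b_i\rangle[a_{\bar\imath}]\mathit{bd}$. So $\mathsf{Game}$ holds throughout $N_\varepsilon$, and $\mathit{on}_{h\bmod2}\land\mathsf{End}_h$ holds at the root. To obtain (H2), it remains to make $\mathsf{Reg}$ true everywhere and $\mathsf{Root}_\varepsilon$ true at the root.

From now on numbers are written with $\ell$ ternary digits, the most significant first.

**Lemma 5.3.** There is a hard pair for $(h,\ell)$ of length $O(\ell)$ and modal depth $O(h)$.

*Proof.* For $1\leqslant j\leqslant\ell$ and $c\in\{0,1,2\}$, take a public variable $r_{j,c}$ and private variables $\delta^0_{j,c},\delta^1_{j,c}$. The host is based on $G$. The variable $r_{j,c}$ holds exactly at those $s\in A_0$ whose $j$th digit is $c$.

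*Track $i$ spells* a number at a state if, for all $j,c$, the variable $\delta^i_{j,c}$ holds there iff the $j$th digit of that number is $c$. A state has the $i$-reading $(t,s)$ if track $\bar\imath$ spells $t$ and track $i$ spells $s$.

The existence of an $i$-reading is expressed by a Boolean formula of length $O(\ell)$. So is its membership in $\mathrm{Hit}$ or in $\mathrm{Bd}$. Indeed, multiplication by $3$ is a shift. The relation $\preceq$ has the nested form $\mathit{lt}_1\lor(\mathit{eq}_1\land(\mathit{lt}_2\lor(\mathit{eq}_2\land\cdots)))$, where $\mathit{lt}_j$ and $\mathit{eq}_j$ compare one pair of digits.

Let $\mathsf{Reg}$ state that, for each $i$, $\mathit{on}_i$ implies all of the following:

- there is an $i$-reading, which lies in $\mathrm{Hit}$ if $\mathit{hit}$ holds and in $\mathrm{Bd}$ if $\mathit{bd}$ holds;
- $\bigwedge_{j,c}(\delta^i_{j,c}\to[b_i][a_{\bar\imath}]\delta^i_{j,c})$;
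- $\mathit{leaf}\to\bigwedge_{j,c}(\delta^0_{j,c}\leftrightarrow r_{j,c})$.

Let $\mathsf{Root}_\varepsilon$ say that track $h\bmod2$ spells $\varepsilon$, and put $L:=2h$. The three items give (R1), (R2) and (R3), respectively, and (R4) is clear. For (H2), give each number node $\sigma$ of parity $i$ the $i$-reading $(t(\sigma),s(\sigma))$. Since $h<\ell$, the length is $O(\ell)$, and the depth is $O(h)$. ∎

In the second construction, the digits of a number lie along a path. Consecutive stages store their digits in opposite orders. Corresponding digits are then all at the same distance from each other, so one short formula copies them all.

**Lemma 5.4.** There is a hard pair for $(h,\ell)$ of length $O(\ell)$ over a finite set of variables that does not depend on $h$ or $\ell$.

*Proof.* We use public variables $g_m,r_c$ and private variables $z^i_m,\delta^i_c$. Here $i\in\{0,1\}$, $c\in\{0,1,2\}$, and $m$ is taken modulo $3$. We read $z^i_m$ as "phase $m$ on track $i$" and $\delta^i_c$ as "digit $c$ on track $i$".

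An *$i$-chain* at $v$ is a walk $v,y_1,\dots,y_\ell$ such that each $y_j$ satisfies $z^i_{-j}\land z^{\bar\imath}_{j+2}$ and has exactly one digit on each track. Each track spells a number along the chain, read from $y_1$ to $y_\ell$ if $i=0$ and from $y_\ell$ to $y_1$ if $i=1$. If track $\bar\imath$ spells $t$ and track $i$ spells $s$, then $(t,s)$ is an $i$-reading of $v$.

Let $Q$ range over the four relations $\mathrm{Hit}$, $\mathrm{Bd}$, $Q_0$, $Q_1$, where $Q_\varepsilon:=\{(t,s)\mid s=\varepsilon\}$. Each is recognized by a finite automaton, independent of $\ell$, that reads the digits of $t$ and $s$ in parallel. The automaton need only remember the previous digits and the outcome of the comparison so far. Regular languages are closed under reversal. So a product construction gives one deterministic automaton over $\{0,1,2\}^2$, with sets of states $F_{i,Q}$, such that its run on the digit pairs of $y_1,\dots,y_\ell$ ends in $F_{i,Q}$ iff the corresponding $i$-reading lies in $Q$.

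Take a private variable for each state of this automaton. Put $\mathsf{Chain}_{i,Q}:=\langle\gamma_1\rangle\cdots\langle\gamma_\ell\rangle\top$, where
$$\gamma_j:=z^i_{-j}\land z^{\bar\imath}_{j+2}\land\bigvee\big(q\land\delta^0_{c_0}\land\delta^1_{c_1}\land[z^{\bar\imath}_{j+3}]q^+\big).$$
The disjunction ranges over the transitions from $q$ to $q^+$ on a letter $(c_0,c_1)$, where $q$ must be initial if $j=1$ and $q^+$ must lie in $F_{i,Q}$ if $j=\ell$.

With $r:=r_0\lor r_1\lor r_2$, let $\mathsf{Reg}$ be the conjunction of the following, for all $i,m,c$:

1. at most one automaton state holds, and at most one digit holds on each track;
2. $g_m\to z^0_m$ and $r_c\to\delta^0_c$;
3. $\mathit{on}_i\to z^i_0\land z^{\bar\imath}_2\land[b_i]z^i_1\land(\mathit{hit}\to\mathsf{Chain}_{i,\mathrm{Hit}})\land(\mathit{bd}\to\mathsf{Chain}_{i,\mathrm{Bd}})$;
4. $\mathit{on}_0\land\mathit{leaf}\to\langle g_1\land r\rangle\langle g_2\land r\rangle\cdots\langle g_{\ell+2}\land r\rangle\top$;
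5. $z^i_m\land\delta^i_c\to[z^i_{m+1}][z^i_{m+2}]\cdots[z^i_{m+\ell+3}]\delta^i_c$.

Put $\mathsf{Root}_\varepsilon:=\mathsf{Chain}_{h\bmod2,\,Q_\varepsilon}$ and $L:=2h+\ell+2$. The resulting formulas $\varphi_\varepsilon$ have length $O(\ell)$ and a fixed vocabulary.

**Claim 1.** Conditions (R1)–(R4) hold.

*(Proof of Claim)* All states mentioned below are within distance $L$ of $w$. By item 1, a walk witnessing $\mathsf{Chain}_{i,Q}$ is an $i$-chain, and the transitions chosen along it form a run ending in $F_{i,Q}$. This gives (R1) and (R4).

For (R2), let $v,x,u$ be an $i$-step. Let $y_1,\dots,y_\ell$ be an $i$-chain at $v$, and let $\tilde y_1,\dots,\tilde y_\ell$ be an $\bar\imath$-chain at $u$. By symmetry of the model,
$$y_j,\dots,y_1,\ v,\ x,\ u,\ \tilde y_1,\dots,\tilde y_{\ell+1-j}$$
is a walk. It has $\ell+3$ steps, and its phases on track $i$ are $-j,\dots,-1,0,1,2,3,\dots$. By item 5, $y_j$ and $\tilde y_{\ell+1-j}$ have the same digit on track $i$. The two chains are read in opposite directions, so track $i$ spells the same number on both.

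For (R3), fix a walk $v,w_1,\dots,w_{\ell+2}$ given by item 4. For each $j\leqslant\ell$, fix $c$ with $w_{\ell+3-j}\models r_c$. Take any $0$-chain $y_1,\dots,y_\ell$ at $v$, in either copy. By items 2 and 3, item 5 applies to the walk $y_j,\dots,y_1,v,w_1,\dots,w_{\ell+3-j}$. By items 1 and 2, the digit of $y_j$ on track $0$ is $c$. So the value depends neither on the chain nor on the copy. ⊣

**Claim 2.** Condition (H2) holds.

*(Proof of Claim)* All new states below are reflexive, and all new edges are symmetric. To form the host $M$, add to $G$:

- a *hub*, adjacent to all states of all layers $A_k$ and satisfying no variable;
- for each $s\in A_0$, a *label path* $s,w_1,\dots,w_{\ell+2}$ with new states $w_j$.

Let $w_j$ satisfy $g_j$. For $1\leqslant j\leqslant\ell$, let $w_{\ell+3-j}$ satisfy $r_c$, where $c$ is the $j$th digit of $s$. Let $w_1$ and $w_2$ satisfy $r_0$. The variables $g_m,r_c$ hold nowhere else.

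Form $N_\varepsilon$ as before, and attach to each number node $\sigma$ a new path $\sigma,y_1,\dots,y_\ell$. Join each $y_j$ to all states of all layers $A_k$ of $M$, make the public variables false at $y_j$, and map $y_j$ to the hub. Then $f_\varepsilon$ remains a surjective bounded morphism.

Suppose that $\sigma$ has parity $i$. Make $z^i_0$ and $z^{\bar\imath}_2$ true at $\sigma$, and $z^i_1$ true at its children. Give its path the phases and digits of an $i$-chain with reading $(t(\sigma),s(\sigma))$. Label $y_j$ with the state that the automaton reaches after $j-1$ letters. On the label paths, set the private variables as item 2 requires.

Among the neighbours of $y_j$, only $y_{j+1}$, if it exists, satisfies $z^{\bar\imath}_{j+3}$. Hence $\mathsf{Chain}_{i,Q}$ holds at $\sigma$ whenever $(t(\sigma),s(\sigma))\in Q$. So items 1–4 hold everywhere, and $\mathsf{Root}_\varepsilon$ holds at the root.

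For item 5, observe that the only steps raising the phase on track $i$ by one are these:

- towards a number node of parity $i$, along its chain;
- from such a node to a child, and from that child to one of its children;
- away from a number node of parity $\bar\imath$, along its chain;
- for $i=0$, from a node ending in $s\in A_0$ onto and along the label path of $s$.

Digits occur only on chains and label paths. A walk of $\ell+3$ such steps from a state with a digit must therefore start at some $y_j$ on the chain of a node $\sigma$ of parity $i$. It ends either at position $\ell+1-j$ on the chain of a grandchild of $\sigma$, or at $w_{\ell+3-j}$ on the label path of $s(\sigma)$. In both cases its two ends carry the same digit of $s(\sigma)$ on track $i$. ⊣

The two claims and Lemma 5.2 complete the proof. ∎

**Lemma 5.5.** Every hard pair can be turned into a hard pair whose only private variables are $p$ and $p'$, and in which every modal operator has the form $[\gamma]$ or $\langle\gamma\rangle$ for a public variable $\gamma$. The length grows by a constant factor and the depth by at most one. If there were $k$ unprimed private variables, then $k+1$ public variables are added.

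*Proof.* Let the private variables be $p_1,\dots,p_k$ and their primed copies. Take new public variables $o,u_1,\dots,u_k$. In $\varphi_\varepsilon$, replace each $\Box$ by $[o]$. Then replace $p_j$ by $\langle u_j\rangle p$ and $p'_j$ by $\langle u_j\rangle p'$, and conjoin $o$.

Given a symmetric model of both new formulas, interpret $p_j$ and $p'_j$ by their substitutes and restrict the model to the $o$-states. The result is a symmetric model of $\varphi_0\land\varphi_1$. So (H1) is preserved.

For (H2), add to $M$ reflexive states $\xi_1,\dots,\xi_k$, each adjacent to all old states. Let $u_j$ hold just at $\xi_j$, let $o$ hold just at the old states, and let no other variable hold at $\xi_j$. This is again a host.

To $N_\varepsilon$, add a disjoint copy of the old $M$, and let $o$ hold on both parts. Then add reflexive states $\xi_j^-$ and $\xi_j^+$ whose only public variable is $u_j$. Join $\xi_j^-$ to all $o$-states. Join $\xi_j^+$ to the whole new copy of $M$ and to the states of $N_\varepsilon$ that satisfied $p_j$. Let $p$ hold exactly at the states $\xi_j^+$. For $\varepsilon=1$, use $p'_j$ and $p'$ instead.

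Extend $f_\varepsilon$ by the identity on the new copy of $M$ and by $\xi_j^\pm\mapsto\xi_j$. This is a surjective bounded morphism. On the old $N_\varepsilon$, each substitute has the truth set of the variable it replaces, and $[o]$ acts as the old $\Box$. So the new formula holds wherever $\varphi_\varepsilon$ did. ∎

## 6 Lower Bounds for Basic Tense Logic and Its Extensions

This section converts hard pairs into theorems of $\mathbf{Kt}$ and derives the main results.

For a future formula $\alpha$, obtain $\alpha^\flat$ by changing into $\blacksquare$ each $\Box$ that lies in the scope of an odd number of boxes. Given a model $(W,R,V)$, form the symmetric model on $W\times\{0,1\}$ in which $(w,0)$ is adjacent to $(v,1)$ iff $wRv$, with the valuation copied to both halves. There $\Box$ acts as the original $\Box$ at states $(w,0)$ and as the original $\blacksquare$ at states $(w,1)$. Hence
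$$w\models\alpha^\flat\quad\text{iff}\quad(w,0)\models\alpha. \tag{4}$$
In symmetric models, $\alpha^\flat$ and $\alpha$ are equivalent.

**Lemma 6.1.** Let $(\varphi_0,\varphi_1)$ be a hard pair for $(h,\ell)$ of the form given by Lemma 5.5, and let $\Lambda$ be standard. Then $\varphi_0^\flat\to\neg\varphi_1^\flat\in\mathbf{Kt}$. Every Craig interpolant $\theta$ for this implication in $\Lambda$, and every uniform interpolant $\theta$ for $(\varphi_0^\flat,\{p\})$ in $\Lambda$, satisfies
$$\mu(\theta)\geqslant(3/2)^{(h-1)(\ell-h)}.$$

*Proof.* The first statement follows from (4), (H1) and Fact 2.1. An interpolant $\theta$ of either kind contains only public variables, and both $\varphi_0^\flat\to\theta$ and $\theta\to\neg\varphi_1^\flat$ belong to $\Lambda$. Let $\Lambda=\mathbf{Kt}\oplus\Delta$ as in Definition 2.2.

If $\Delta$ contains neither $\mathtt{LM}$ nor $\mathtt{FM}$, then the frames of $N_0$ and $N_1$ validate $\Lambda$. By (H2), $\theta$ is true at $0\in A_h$ and false at $1\in A_h$ in the host. So Lemma 4.3 applies.

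Otherwise $\Delta\subseteq\{\mathtt{LM},\mathtt{FM},\mathtt D_\Box,\mathtt D_\blacksquare\}$, and we modify $M$, $N_0$ and $N_1$ as follows. If $\mathtt{LM}\in\Delta$, add a state that is a successor of all other states and has no successor. If $\mathtt{FM}\in\Delta$, add a state that is a predecessor of all other states and has no predecessor. All variables are false at the new states.

By consistency, $\Delta$ includes neither $\{\mathtt{LM},\mathtt D_\Box\}$ nor $\{\mathtt{FM},\mathtt D_\blacksquare\}$. So the new frames validate $\Delta$. The model $M$ remains a host. The maps $f_\varepsilon$ extend to bounded morphisms because they are surjective. The truth of $\varphi_\varepsilon^\flat$ at old states is unaffected, because each of its modal operators is guarded by a variable. We conclude as before. ∎

We can now state the main theorem.

**Theorem 6.2.** There are positive constants $c,C,d_0$ such that, for every standard logic $\Lambda$ and all $n\geqslant d\geqslant d_0$,
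$$2^{cnd}\leqslant\mathsf{CI}_\Lambda(n,d)\leqslant\mathsf{UI}_\Lambda(n,d)\leqslant2^{Cnd}.$$
The lower bound for uniform interpolants holds even when only one variable is eliminated.

*Proof.* The upper bound is Theorem 3.1. By Lemmas 5.3 and 5.5, there is a constant $K$ such that, for all $2\leqslant h<\ell$, the formulas $\varphi_0^\flat$ and $\neg\varphi_1^\flat$ of Lemma 6.1 can be chosen with length at most $K\ell$ and depth at most $Kh$. Let $d_0:=4K$, $h:=\lfloor d/(2K)\rfloor$ and $\ell:=2\lfloor n/(2K)\rfloor$. Then $h\geqslant2$ and $\ell\geqslant2h$, so $(h-1)(\ell-h)\geqslant h\ell/4=\Omega(nd)$. Apply Lemma 6.1. ∎

Taking $d=n$ gives worst-case length $2^{\Theta(n^2)}$. This does not depend on counting each variable as one symbol. Lemmas 5.4, 5.5 and 6.1, with $h=n$ and $\ell=2n$, give the following.

**Corollary 6.3.** There are theorems $\varphi_n\to\psi_n$ of $\mathbf{Kt}$ ($n\geqslant2$), of length $O(n)$ over one fixed finite vocabulary, whose Craig interpolants in any standard logic contain at least $(3/2)^{n(n-1)}$ modal operators.

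In $\mathbf{Kt}$ itself we can remove all shared variables. We replace them by variable-free formulas, a device familiar from complexity lower bounds [8, 12].

**Theorem 6.4.** For $n\geqslant2$ there are one-variable formulas $\varphi_n(p)$ and $\psi_n(p')$ of length $O(n)$ with $\varphi_n\to\psi_n\in\mathbf{Kt}$, such that every $\theta$ with $\varphi_n\to\theta\in\mathbf{Kt}$, $\theta\to\psi_n\in\mathbf{Kt}$ and $\mathsf P(\theta)=\varnothing$ has
$$\mu(\theta)\geqslant(3/2)^{n(n-1)}.$$
The same bound holds for every formula equivalent in $\mathbf{Kt}$ to $\exists p.\varphi_n$.

*Proof.* Take the hard pair for $(n,2n)$ given by Lemmas 5.4 and 5.5, and call it $(\alpha_0,\alpha_1)$. Let $v_1,\dots,v_m$ be its public variables, where $m$ does not depend on $n$. Put
$$\kappa:=\Diamond^{m+1}\top,\qquad\kappa_j:=\Diamond^j\top\land\Box^{j+1}\bot .$$
Obtain $\beta_\varepsilon$ from $\alpha_\varepsilon^\flat$ by relativizing both modalities to $\kappa$, replacing each $v_j$ by $\Diamond\kappa_j$, and conjoining $\kappa$. Let $\varphi_n:=\beta_0$ and $\psi_n:=\neg\beta_1$.

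Given a model of $\beta_0\land\beta_1$, interpret each $v_j$ by $\Diamond\kappa_j$ and restrict to the $\kappa$-states. This would give a model of $\alpha_0^\flat\land\alpha_1^\flat$, contrary to Lemma 6.1. So $\varphi_n\to\psi_n\in\mathbf{Kt}$.

Now add states $\eta_0,\dots,\eta_m$ to each of $M$, $N_0$ and $N_1$. Put $\eta_jR\eta_{j'}$ iff $j>j'$. For an old state $w$, put $wR\eta_j$ iff $j\geqslant1$ and $w\models v_j$. Add no other edges. The old states are reflexive, so $\kappa$ holds exactly at the old states and $\kappa_j$ holds exactly at $\eta_j$. Hence $\beta_\varepsilon$ holds wherever $\alpha_\varepsilon$ did.

Each $v_j$ is constant on every layer other than $A_0$, so $M$ remains a host. Each $f_\varepsilon$ is surjective and preserves the $v_j$, so putting $\eta_j\mapsto\eta_j$ extends it to an $\varnothing$-bounded morphism. Thus $\theta$ distinguishes $0$ and $1$ in $A_n$, and Lemma 4.3 gives the bound.

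Finally, suppose that $\theta$ is equivalent to the variable-free formula $\exists p.\varphi_n$. Substituting $\bot$ for all variables of $\theta$ preserves this equivalence and does not change $\mu(\theta)$. So the first part applies. ∎

**Remark 6.5.** Theorem 6.4 bears on the first two questions in [18, Section 8].

For $\mathsf E=\varnothing$, the formula $\theta$ in the proof of Theorem 3.1 is equivalent to $\varphi$ in $\mathbf{Kt}$. For any other $\mathsf E$, the uniform interpolant arises from it by replacing the literals over $\mathsf E$ by $\top$. So $\mathbf{Kt}$ has a normal form of length $2^{O(n^2)}$ with the erasure property that makes nabla normal forms useful for $\mathbf K$ [2, Section 5]. By Theorem 6.4, every normal form with this property has worst-case length $2^{\Omega(n^2)}$.

Similarly, consider any calculus for $\mathbf{Kt}$ from whose derivations Craig interpolants can be read off with length polynomial in the size of the derivation. Such a calculus needs derivations of size $2^{\Omega(n^2)}$ for $\varphi_n\to\psi_n$.

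## 7 Further Directions

We have shown that the worst-case length of interpolants in $\mathbf{Kt}$ is $2^{\Theta(n^2)}$, although $2^{O(n)}$ distinct subformulas always suffice. We close with three questions.

First, the lower bounds survive the addition of arbitrary Boolean connectives to the language of interpolants. We do not know whether they survive the addition of the program constructors of star-free dynamic logic with converse. These provide a limited form of sharing that Lemma 4.3 does not control.

Second, Theorem 6.4 relies on variable-free formulas, which are trivial over reflexive frames. For $\mathbf{Kt}\oplus\mathtt T$ and $\mathbf{KTB}$, Corollary 6.3 uses a fixed number of shared variables. It would be of interest to know whether one suffices.

Finally, future formulas have uniform interpolants with a linear exponent, while our examples alternate between $\Box$ and $\blacksquare$ linearly many times. One may ask how the exponent depends on the number of such alternations.
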